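# The Price of Limited Feedback for Realized Fairness and Stability in Online Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Nguyen, Sun and Tawarmalani showed that feedback from $\kappa$ agents per epoch suffices to learn a good allocation, where $\kappa$ is one for max-min fairness, two for envy, and the coalition size for stability. They asked whether other objectives need more feedback, and how regret trades off against it. We answer both questions for the same criteria, evaluated at realized rewards in place of mean rewards. For stability, a constant number of reports then gives linear regret. When $b$ of the $K$ agents in a large market report, the optimal exponent of the horizon $T$ is $1-\gamma$, where
$$\gamma=\min\Big\{\frac12,\ \frac{q}{2(1-q)}\Big\},\qquad q=(b/K)^\kappa .$$
In the marriage market the minimax regret is $K^\gamma T^{1-\gamma}$ up to logarithms, so the full-feedback rate is reached exactly when a $1/\sqrt2$ fraction of the agents report. The upper bound rests on a positivity property of independent sets in hypergraphs.

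## 1 Introduction

A platform that repeatedly matches workers to firms, or supplies to food banks, wants its decisions to be fair and stable. It does not know the participants' preferences, and surveying everyone in every period is expensive. It must therefore decide how many participants to survey.

Bhattacharya et al. [3] showed that very few can be enough. Under gap conditions, their dueling confidence bounds achieve logarithmic regret with one report per epoch for max-min fairness, two for minimal envy, and $\kappa$ for stability against coalitions of size $\kappa$. They close by asking about objectives for which a constant number of reports cannot give sub-linear regret, and about the trade-off between regret and the amount of feedback.

The criteria in [3] are evaluated at mean rewards. We evaluate them at the rewards realized in each epoch, which may be dependent across agents. This is the relevant notion when fluctuations are real changes of circumstance: a pair abandons a matching because they prefer each other today. The theorems of [3] are unaffected, but our results show that their economy of feedback does not survive this change.

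Our contribution has three parts. First, we prove lower bounds for every feedback budget and every active choice of reporters. Second, we match these bounds up to logarithms with one algorithm for all three criteria. Third, to analyze the algorithm, we prove that sampling the vertices of any hypergraph acts on a suitable statistic exactly like sampling a set of disjoint edges.

The table summarizes the results. Here $A$ is the number of feasible allocations, and logarithms are omitted.

| Criterion | $\kappa$ (reports used in [3]) | Regret for realized rewards | Reports needed for exponent $1/2$ |
|---|---|---|---|
| Max-min fairness | $1$ | $A^\gamma T^{1-\gamma}$ | $K/2$ |
| Minimal envy | $2$ | $A^\gamma T^{1-\gamma}$ | $K/\sqrt2$ |
| Stable marriage | $2$ | $K^\gamma T^{1-\gamma}$ | $K/\sqrt2$ |
| $\kappa$-sided stability | $\kappa$ | $K^\gamma T^{1-\gamma}$ | $2^{-1/\kappa}K$ |

The first row essentially transfers a known estimation rate [20] to allocation. The new results are those with $\kappa\ge2$, where violated constraints can overlap and a constraint can be partly observed.

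### 1.1 Related Works

*Learning fair and stable allocations:* There is work on max-min fairness with bandit feedback [4, 10], envy-freeness with noisy queries [14], and stable matching with bandit feedback [12, 16, 17]. These works learn mean rewards or fixed preferences. Chen et al. [6] optimize nonlinear functions of realized rewards, with independent arms and feedback on every arm played. Our stability objective is the stability probability of Aziz et al. [2] in their joint probability model. They study its computation when the distribution is known.

*Population recovery:* The closest mathematical work estimates the probability of the all-zero string when each bit is seen with probability $q$ [8, 9, 18, 20]. Polyanskiy, Suresh and Wu [20] proved that the best accuracy from $s$ samples is $s^{-\gamma}$ up to logarithms. We borrow two of their ideas: interpolation in a strip (Proposition 2.1) and a damped analytic test function (Lemma B.1). Approximate inclusion-exclusion [15, 22] and the extrapolation of pass@$N$ [21] are related. In all of these problems, a single observed coordinate can reveal a violation.

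*Sampling hypergraphs:* Klusowski and Wu [13] estimate the number of components of a graph from a vertex sample. The probability that a random vertex set contains no edge is a classical object; see [19]. We are not aware of an earlier statement of Theorem 1.

## 2 Local Objectives under Limited Feedback

There are $K$ agents and a finite set $\mathcal M$ of feasible allocations. The qualities of the goods in epoch $t$ form a vector $\mathbf X(t)\in[0,1]^N$. These vectors are i.i.d. over $t$, with an arbitrary unknown law.

In each epoch the planner uses past reports to choose an allocation $\phi_t\in\mathcal M$ and a set $B_t$ of at most $b$ agents, where $1\le b\le K$. It then receives the reports of $B_t$. For a known objective $f$, let
$$V(\phi)=\mathbb E f(\mathbf X(1);\phi),\qquad R_T=\mathbb E\sum_{t=1}^T\Big(\max_{\phi\in\mathcal M}V(\phi)-V(\phi_t)\Big).$$

We call $f$ *$\kappa$-local* if it has the following two properties.

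- $f=\min_L f_L$, where $L$ ranges over nonempty sets of at most $\kappa$ agents and $0\le f_L\le1$.
- The reports of the members of $L$ determine $f_L(\mathbf X(t);\phi_t)$.

Reports are *complete* if they determine $f_L(\mathbf X(t);\phi)$ for every $\phi\in\mathcal M$.

Throughout, $\lambda=\log T$, and $c,C$ are positive constants that depend only on $\kappa$. Define
$$\gamma(q)=\begin{cases}\dfrac{q}{2(1-q)},&0\le q\le \frac12,\\[2mm] \dfrac12,&q\ge\frac12,\end{cases}\qquad\qquad \gamma_\kappa=\gamma\big((b/K)^\kappa\big).$$
Since $\gamma$ is nondecreasing and $2$-Lipschitz,
$$s^{-\gamma(q')}\ge e^{-2a}s^{-\gamma(q)}\qquad\text{if } 1\le s\le T,\ a\ge 0,\ q'\le q+a/\lambda. \tag{2.1}$$

**Assumption 1.** $T$ exceeds a sufficiently large constant depending on $\kappa$, and $K\ge\log^5T$.

This permits horizons up to $\exp(K^{1/5})$. Proposition 4.1 will show that some relation between $K$ and $T$ is necessary.

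### 2.1 A Special Example: Disjoint Violations

Suppose that $w$ constraints are violated, on disjoint sets of $\kappa$ agents. Ask each agent independently with probability $\nu$. The number $Y$ of violations seen is then $\mathrm{Bin}(w,q)$, with $q=\nu^\kappa$. The statistic $(1-1/q)^Y$ is unbiased for $\mathbf 1\{w=0\}$, and it is bounded exactly when $q\ge1/2$. For smaller $q$, one trades bias against magnitude as in [20].

In a market the violations overlap. One silent agent can hide any number of blocking pairs, so the observed count is no longer binomial. We need a replacement for that count.

### 2.2 Algorithm and Regret Analysis

A *hypergraph* $H$ is a family of nonempty subsets of a finite vertex set, called edges. Write $H[B]$ for the edges contained in $B$. A *$z$-random set* includes each vertex independently with probability $z$. Let $I_H(z)$ be the probability that such a set contains no edge.

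**Theorem 1.** *Let every edge of $H$ have size at most $\kappa$. Then*
$$F_H(u)=I_H\big((1-u)^{1/\kappa}\big)$$
*is the probability generating function of a nonnegative integer random variable, and $F_H(0)=\mathbf 1\{H=\emptyset\}$. If $B$ is $\nu$-random and $q=\nu^\kappa$, then*
$$\mathbb E\,F_{H[B]}(u)=F_H(1-q+qu),\qquad |u|\le1. \tag{2.2}$$

The random variable is an effective number of disjoint violations. It equals $w$ in the example above. For two edges sharing a vertex, with $\kappa=2$, we get $F_H(u)=\frac12u+\frac38u^2+\frac1{16}u^3+\cdots$.

Identity (2.2) says that vertex sampling thins this variable binomially. The substance of the theorem is that the coefficients are never negative. This bounds $F_H$ on the whole unit disc and gives the following estimator.

**Proposition 2.1.** *Let $0<\nu\le1$, $q=\nu^\kappa$ and $s\ge1$. There is a real function $g$ on hypergraphs with edges of size at most $\kappa$ such that, for every such $H$ and $\nu$-random $B$,*
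$$|g|\le s^{1/2-\gamma(q)},\qquad \big|\mathbb E\,g(H[B])-\mathbf 1\{H=\emptyset\}\big|\le s^{-\gamma(q)}.$$

Let $H_{t,\phi,a}=\{L: f_L(\mathbf X(t);\phi)<a\}$, so that
$$f(\mathbf X(t);\phi)=\int_0^1\mathbf 1\{H_{t,\phi,a}=\emptyset\}\,da .$$
Put $D=1+\log|\mathcal M|$ if reports are complete, and $D=|\mathcal M|$ otherwise.

**Algorithm 1 (Sample and Extrapolate).** Set $\nu=b/K-1/\lambda$ and $s=T/D$. If $\nu\le0$ or $s<1$, act arbitrarily. Otherwise start a learner on $\mathcal M$: exponential weights [5] for complete reports, and MOSS [1] in the other case. In epoch $t$:

1. Play the allocation $\phi_t$ proposed by the learner.
2. Draw a $\nu$-random set $B_t$ of agents. If $|B_t|>b$, collect no further reports and act arbitrarily until the end.
3. Collect the reports of $B_t$. Give the learner the score $\hat f_t(\phi)=\int_0^1g(H_{t,\phi,a}[B_t])\,da$, for all $\phi$ if reports are complete and for $\phi_t$ otherwise.

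**Theorem 2.** *Under Assumption 1, for every $\kappa$-local objective, Algorithm 1 satisfies*
$$R_T\le C\,D^{\gamma_\kappa}T^{1-\gamma_\kappa}.$$

The algorithm chooses its reporters at random. In the problems below, active selection can improve the worst-case regret by logarithmic factors only. As in [3], we count feedback and do not restrict computation.

## 3 Max-Min and Minimal Envy Fairness

We use the bundle model of [3]. Agent $j$ has a known reward function $r^j(\mathbf X;S)$, which depends only on the qualities in $S$ and lies in $[0,1]$ for the bundles that can be allocated. A reporting agent reveals the qualities of the goods in her own bundle.

The realized max-min objective $\min_j r^j(\mathbf X;\phi(j))$ is $1$-local. Minimizing realized envy means maximizing the $2$-local objective
$$1-\max_{i,j}\big(r^i(\mathbf X;\phi(j))-r^i(\mathbf X;\phi(i))\big)^+ .$$

**Theorem 3.** *Let $\kappa=1$ for max-min fairness and $\kappa=2$ for envy. Let Assumption 1 hold and $2\le A\le T$. There is a problem with $A$ feasible allocations and additive rewards in which every policy, for some law of $\mathbf X$, has*
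$$R_T\ge \frac{c\,A^{\gamma_\kappa}T^{1-\gamma_\kappa}}{\log^3T}.$$

Thus Theorem 2 is tight up to logarithms in the worst case over problems with $A$ allocations. The two notions of fairness separate. When half of the agents report, the exponent of $T$ is $1/2$ for max-min fairness and $5/6$ for envy.

The main difficulty is that a planted violation can leak through the reports of only some of its members. We prevent this with a signed measure under which a constraint is violated but all its proper marginals are unchanged. Averaging over many constraints keeps the norm of this measure small. It can then be turned into two probability distributions at a logarithmic cost.

## 4 Stable Assignment

### 4.1 Model

Let $\kappa\ge2$. The market has $\kappa$ sides with $n$ agents each, so $K=\kappa n$. A *family* contains one agent from each side, and a *matching* is a partition of the agents into families. Every matching is feasible. The case $\kappa=2$ is the marriage market.

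The vector $\mathbf X(t)$ lists each agent's reward for each family containing her. A family *blocks* a matching in epoch $t$ if all its members strictly prefer it to their assigned families. A reporting agent reveals all her rewards for that epoch.

### 4.2 Learning Task and Regret Analysis

Let $f_L=0$ if $L$ is a blocking family and $f_L=1$ otherwise. This objective is $\kappa$-local, and reports are complete. The regret is the expected number of unstable epochs beyond that of the best matching. Write $R_T^*$ for the infimum over policies of the supremum of $R_T$ over laws of $\mathbf X$.

**Proposition 4.1.** *If $b\le K-3\kappa$ and $m=\lfloor(b/\kappa)^\kappa\rfloor$, then $R_T^*\ge 2^{-\kappa(m+1)}T/6$ for every $T$.*

For example, two reports per epoch give regret at least $T/96$ in every marriage market with at least eight agents. The next theorem gives the whole trade-off in large markets.

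**Theorem 4.** *Let Assumption 1 hold and $T\ge K$. For every $1\le b\le K$,*
$$\frac{c\,K^{\gamma_\kappa}T^{1-\gamma_\kappa}}{\log^{7/2}T}\ \le\ R_T^*\ \le\ C\,K^{\gamma_\kappa}T^{1-\gamma_\kappa}\sqrt{\log K}.$$

With full feedback the rate is $\sqrt{KT}$. For fixed $b/K$ and $T\ge K^2$, this rate is attained up to logarithms if and only if $b/K\ge2^{-1/\kappa}$. At the threshold, a given family is fully observed in about half of the epochs.

The lower bound holds under any breaking of ties, and even if the planner knows the law of each individual agent's rewards. For the other stability problems in the framework of [3], Theorem 2 gives the same exponent as an upper bound, provided reporters evaluate all their deviations.

## 5 Conclusion

For mean rewards, a constraint on $\kappa$ agents can be learned from $\kappa$ reports per epoch. For realized rewards in large markets, the regret is governed by the chance $(b/K)^\kappa$ of seeing a whole constraint. Additional feedback stops improving the exponent when this chance reaches one half.

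We have not determined the logarithmic factors, or the rates when $K<\log^5T$. It also remains open whether interviewing agents sequentially within an epoch changes the exponent for envy or stability.

# Appendices

## A Proofs for Section 2

**Proof of Theorem 1.** Since $I_H$ is a polynomial, $F_H$ is analytic in $|u|<1$. We show by induction on the number of vertices that its Taylor coefficients are nonnegative. For the induction we also allow the empty set as an edge, in which case $F_H=0$. If there are no edges, then $F_H=1$. These two cases include the base case.

In the remaining case, order the edges and let $S$ be $z$-random. Differentiating in each vertex's inclusion probability gives the Margulis–Russo formula
$$-I_H'(z)=\sum_j\mathbb P\big(S\setminus\{j\}\text{ contains no edge, and }S\cup\{j\}\text{ contains one}\big).$$
Split the event for $j$ according to the first edge $L$ contained in $S\cup\{j\}$. Necessarily $j\in L$. The part belonging to $L$ occurs exactly when $L\setminus\{j\}\subseteq S$ and $S\setminus L$ contains no edge of
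$$H_{j,L}=\{L'\setminus L:\ L'\in H,\text{ and either }j\notin L'\text{ or }L'\text{ precedes }L\}.$$
The two conditions concern disjoint sets of vertices. Therefore
$$-I_H'(z)=\sum_j\sum_{L\ni j}z^{|L|-1}I_{H_{j,L}}(z).$$
Substitute $z=(1-u)^{1/\kappa}$, for which $dz/du=-z^{1-\kappa}/\kappa$. This gives
$$F_H'(u)=\frac1\kappa\sum_j\sum_{L\ni j}(1-u)^{-(\kappa-|L|)/\kappa}\,F_{H_{j,L}}(u).$$
The first factor has nonnegative coefficients because $|L|\le\kappa$. So does the second, by induction, because $H_{j,L}$ lives on the vertices outside $L$. Finally, $F_H(0)=I_H(1)=\mathbf 1\{H=\emptyset\}\ge0$. This completes the induction.

When all edges are nonempty, letting $u\uparrow1$ shows that the coefficients sum to $I_H(0)=1$. Hence $F_H$ is continuous and bounded by $1$ on the closed unit disc.

A $z$-random subset of $B$ is a $\nu z$-random set, so $\mathbb E I_{H[B]}(z)=I_H(\nu z)$. This is (2.2) for $u\in[0,1]$. The identity theorem and continuity extend it to $|u|\le1$. $\square$

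**Proof of Proposition 2.1.** If $\operatorname{Re}\zeta\ge1/2$, then $|1-1/\zeta|\le1$. On this half-plane define $\Phi_H(\zeta)=F_H(1-1/\zeta)$. By Theorem 1,
$$|\Phi_H|\le1,\qquad \Phi_H(1)=\mathbf 1\{H=\emptyset\},\qquad \mathbb E\,\Phi_{H[B]}(\zeta)=\Phi_H(\zeta/q).$$
For $q\ge1/2$, the estimator $g(G)=\Phi_G(q)$ is unbiased and bounded by $1$.

Let $q<1/2$ and $\gamma=\gamma(q)$. Let $\varpi$ be the harmonic measure, seen from the point $1$, of the strip $1/2<\operatorname{Re}\zeta<1/(2q)$. It is a probability measure on the two boundary lines. The function $\Phi_H(\zeta)s^{2\gamma(\zeta-1)}$ is analytic in the strip, and bounded and continuous on its closure. The Poisson formula gives
$$\mathbf 1\{H=\emptyset\}=\int\Phi_H(\zeta)\,s^{2\gamma(\zeta-1)}\,d\varpi(\zeta).$$
The left line contributes at most $s^{-\gamma}$ in modulus. The real part of the contribution of the right line equals $\mathbb E g(H[B])$, where
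$$g(G)=\operatorname{Re}\int_{\operatorname{Re}\zeta=1/(2q)}\Phi_G(q\zeta)\,s^{2\gamma(\zeta-1)}\,d\varpi(\zeta).$$
Also $|g|\le s^{2\gamma(1/(2q)-1)}=s^{1/2-\gamma}$. $\square$

**Proof of Theorem 2.** We always have $R_T\le T$, which settles the case $s<1$. If $s\ge 1$ and $\nu\le0$, then $(b/K)^\kappa\le1/\lambda$. By (2.1), $s^{-\gamma_\kappa}\ge e^{-2}$, and the same bound suffices.

Otherwise let $q=\nu^\kappa$. Hoeffding's inequality gives $\mathbb P(|B_t|>b)\le e^{-2K/\lambda^2}\le T^{-2}$. At an additive cost of $1$, we may therefore analyze the algorithm without the check in step 2.

The vectors $(\hat f_t(\phi))_{\phi\in\mathcal M}$ are then i.i.d., and each is independent of the corresponding $\phi_t$. By Proposition 2.1, their entries are bounded by $s^{1/2-\gamma(q)}$, and their means $\hat V(\phi)$ are within $s^{-\gamma(q)}$ of $V(\phi)$.

For rewards in $[0,1]$, exponential weights has expected regret at most $\sqrt{T\log|\mathcal M|/2}$ with full information [5, Theorem 2.2]. With bandit feedback and i.i.d. rewards, MOSS has regret at most $49\sqrt{|\mathcal M|T}$ [1]. After rescaling the scores, the regret with respect to $\hat V$ is at most
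$$98\,s^{1/2-\gamma(q)}\sqrt{DT}=98\,Ts^{-\gamma(q)}.$$
Thus $R_T\le1+100\,Ts^{-\gamma(q)}$. Since $(b/K)^\kappa\le q+\kappa/\lambda$, the result follows from (2.1). $\square$

## B Proofs for Section 3

We first construct the pair of distributions used in Theorems 3 and 4. In Lemmas B.1–B.3, $T$ is sufficiently large, $M\ge\lambda^5/3$ is an integer, $\bar q\ge0$, and $1\le s\le T$. Set
$$m=\min\{M,\lceil(\bar q+1/\lambda)M\rceil\},\qquad \ell=\lceil4\lambda^2\rceil .$$
Then $m\ge\lambda^4/3$. We use the standard estimate [7, Lemma 17.5.1]
$$\mathbb P\big(\mathrm{Bin}(k,x/k)=x\big)\ge(8x)^{-1/2}\qquad\text{for integers }0<x<k. \tag{B.1}$$

Let $Y_x$ be the size of the intersection of a uniformly random $x$-subset of $[M]$ with $[m]$. For a vector $h$ on $\{0,\dots,\ell\}$, define $\bar h(y)=\sum_xh(x)\,\mathbb P(Y_x=y)$.

**Lemma B.1.** *There is a real vector $h$ on $\{0,\dots,\ell\}$ with*
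$$\sum_xh(x)=0,\qquad\|h\|_1\le2,\qquad h(0)\ge c\,s^{-\gamma(\bar q)}/\lambda,\qquad\|\bar h\|_1\le Cs^{-1/2}.$$

**Proof.** Let $q=m/M$ and $q'=q+1/\lambda\le\bar q+3/\lambda$. By (2.1), it suffices to obtain $h(0)\ge s^{-\gamma(q')}/\lambda$. If $q'\ge1/2$, take $h=s^{-1/2}(\delta_0-\delta_1)$.

Suppose $q'<1/2$. Put $\beta=\gamma(q')\log s$ and
$$\psi(v)=\exp\Big(-\beta\,\frac{1+v}{1-v}\Big)=\sum_{x\ge0}\psi_xv^x .$$
On the open unit disc $|\psi|\le1$, so $|\psi_x|\le1$. Let $\mathcal D$ be the open disc with diameter $(1-2q',1)$. There $\operatorname{Re}\frac1{1-v}>\frac1{2q'}$, and hence
$$|\psi(v)|\le e^{-\beta(1/q'-1)}=s^{-1/2},\qquad v\in\mathcal D .$$
Let $\alpha=1-1/\lambda$ and $h_0(x)=\psi_x\alpha^x/\lambda$ for $x\le\ell$. Then $\|h_0\|_1\le1$ and $h_0(0)=s^{-\gamma(q')}/\lambda$.

We bound the generating function of $\bar h_0$ at a point $u$ with $|u|=1$. The variable $Y_x$ has the law of the number of elements of $[x]$ in a $q$-random subset of $[M]$, conditioned to have size $m$. Write $p=\mathbb P(\mathrm{Bin}(M,q)=m)$ and $E_\xi=1-q+qe^{\mathrm i\xi}$. Fourier inversion gives
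$$\sum_y\bar h_0(y)u^y=\frac1{2\pi p}\int_{-\pi}^{\pi}e^{-\mathrm im\xi}\sum_{x\le\ell}h_0(x)\,E_\xi^{M-x}\,(1-q+que^{\mathrm i\xi})^x\,d\xi. \tag{B.2}$$
By (B.1), $1/p\le\sqrt{8m}$. Since $q\le1/2$,
$$|E_\xi|^2\le1-q(1-\cos\xi)\le e^{-2q\xi^2/\pi^2}.$$
As $\ell\le M/2$, it follows that $|E_\xi|^{M-x}\le e^{-m\xi^2/(2\pi^2)}$. The range $|\xi|>1/(2\lambda)$ therefore contributes at most $Ce^{-cm/\lambda^2}\le C/T$ to (B.2).

For $|\xi|\le1/(2\lambda)$ we have $|E_\xi|\ge1/2$. Put $v_\xi=(1-q+que^{\mathrm i\xi})/E_\xi$. Then
$$|v_\xi-v_0|=\frac{q(1-q)\,|1-u|\,|e^{\mathrm i\xi}-1|}{|E_\xi|}\le\frac1{2\lambda}.$$
So $\alpha v_\xi$ lies in the disc with center $\alpha(1-q)$ and radius $\alpha(q+\frac1{2\lambda})$. Both real endpoints of this disc lie in $(1-2q',1)$, so $\alpha v_\xi\in\mathcal D$. Also $|\alpha v_\xi|\le1-\frac1{2\lambda}$. Consequently
$$\Big|\sum_{x\le\ell}h_0(x)v_\xi^x\Big|\le\frac1\lambda\Big(s^{-1/2}+2\lambda e^{-\ell/(2\lambda)}\Big)\le\frac{2s^{-1/2}}\lambda .$$
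Since $p^{-1}\int_{-\pi}^{\pi}|E_\xi|^M d\xi\le C$, the modulus of (B.2) is at most $Cs^{-1/2}/\lambda$.

The vector $\bar h_0$ is supported on $\{0,\dots,\ell\}$. Parseval's identity and Cauchy–Schwarz now give $\|\bar h_0\|_1\le Cs^{-1/2}$. The total mass $a=\sum_xh_0(x)=\sum_y\bar h_0(y)$ thus satisfies $|a|\le\min\{1,Cs^{-1/2}\}$. Take $h=h_0-a\delta_1$. $\square$

Let $\Omega=\{0,1\}^\kappa$, with all-ones element $\mathbf 1$. A *configuration* in $\Omega^k$ consists of $k$ *blocks* of $\kappa$ bits. It is *clean* if no block equals $\mathbf 1$.

Let $\rho_0$ be uniform on $\Omega\setminus\{\mathbf 1\}$, and define
$$\sigma(\omega)=(-1)^{\text{number of zeros in }\omega},\qquad\rho_\theta=\rho_0+\theta\sigma .$$
These signed measures have three properties.

- Each $\rho_\theta$ has total mass $1$, and $\rho_\theta(\mathbf 1)=\theta$.
- Its marginal on any proper subset of the bits does not depend on $\theta$, because summing $\sigma$ over one bit gives zero.
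- For $0\le\theta\le2^{-\kappa-1}$ it is a probability measure, with mass at least $2^{-\kappa-1}$ at each point other than $\mathbf 1$.

Let $\Gamma^k_x$ be the average, over $x$-subsets of $[k]$, of the product measure with factor $\rho_1$ on the subset and $\rho_0$ elsewhere. It has total mass $1$. Since $\rho_1(\Omega\setminus\{\mathbf 1\})=0$, we have $\Gamma^k_x(\text{clean})=\mathbf 1\{x=0\}$.

For a complex measure $\Gamma$ and a probability measure $Q$, write $\|\Gamma\|_Q^2=\sum|\Gamma|^2/Q$, with $0/0=0$. This norm is multiplicative under tensor products and is at least $\|\Gamma\|_1$.

**Lemma B.2.** *If $k\ge m$, $0\le x\le\ell$ and $\theta=x/k$, then $\|\Gamma_x^k\|_{\rho_\theta^{\otimes k}}\le C\lambda$.*

**Proof.** For $x=0$ the norm is $1$. For $x\ge1$ we have $0<\theta\le2^{-\kappa-1}$, since $T$ is large. Put
$$\chi_\xi=(1-\theta)\rho_0+\theta e^{\mathrm i\xi}\rho_1=\rho_\theta+\theta(e^{\mathrm i\xi}-1)\rho_1 .$$
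Expanding the tensor power shows that
$$\mathbb P(\mathrm{Bin}(k,\theta)=x)\,\Gamma_x^k=\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm ix\xi}\,\chi_\xi^{\otimes k}\,d\xi .$$
For one factor,
$$\|\chi_\xi\|_{\rho_\theta}^2=1-2\theta(1-\cos\xi)+2\theta^2(1-\cos\xi)\sum_{\omega\in\Omega}\frac{\rho_1(\omega)^2}{\rho_\theta(\omega)} .$$
The summand at $\omega=\mathbf 1$ is $1/\theta$, so its contribution cancels the middle term. The other summands are bounded by a constant. Thus $\|\chi_\xi\|^2_{\rho_\theta}\le1+C\theta^2$.

By (B.1) and the triangle inequality, the required norm is at most $\sqrt{8x}\,e^{Cx^2/k}$. This is at most $C\lambda$, because $x^2/k\le\ell^2/m\le C$. $\square$

**Lemma B.3.** *There are probability measures $P^+,P^-$ on $\Omega^M$ such that:*

1. *$\Delta:=P^+(\mathrm{clean})-P^-(\mathrm{clean})\ge c\,s^{-\gamma(\bar q)}/\lambda^3$.*
2. *If a set $J$ of bits contains at most $\bar qM$ entire blocks, both Kullback–Leibler divergences between the marginals $P^+_J$ and $P^-_J$ are at most $1/(16s)$.*
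3. *$P^-/3\le P^+\le3P^-$.*

**Proof.** Take $h$ from Lemma B.1 and set
$$\Lambda=\sum_xh(x)\Gamma_x^M,\qquad Q=\frac1{\ell+1}\sum_{y=0}^\ell\rho_{y/m}^{\otimes M}.$$
Then $\Lambda$ has total mass zero and $\Lambda(\text{clean})=h(0)$. By Lemma B.2, $\|\Lambda\|_1\le C\lambda$. Define
$$P^\pm=\frac Q2+\frac{|\Lambda|}{2\|\Lambda\|_1}\pm\delta\Lambda,\qquad\delta=\frac{c_0}{\lambda^2},$$
where $c_0$ is a small constant. We have $\delta\|\Lambda\|_1\le1/4$. Hence $P^\pm$ are probability measures, they satisfy property 3, and $P^\pm\ge Q/2$. Property 1 follows from $\Delta=2\delta h(0)$.

For property 2, enlarge $J$ until it contains exactly $m$ entire blocks. This can only increase the divergences. On the remaining bits of $J$, every product measure appearing in $\Lambda$ or $Q$ has the same marginal $\eta$. Therefore
$$\Lambda_J=\sum_y\bar h(y)\,\Gamma_y^m\otimes\eta,\qquad Q_J\ge\frac{\rho_{y/m}^{\otimes m}\otimes\eta}{\ell+1}\quad\text{for each }y\le\ell .$$
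Lemmas B.1 and B.2 give
$$\|\Lambda_J\|_{Q_J}\le\sqrt{\ell+1}\cdot C\lambda\,\|\bar h\|_1\le C\lambda^2s^{-1/2}.$$
Each Kullback–Leibler divergence is at most the corresponding $\chi^2$-divergence, which is at most $8\delta^2\|\Lambda_J\|_{Q_J}^2$. This is at most $1/(16s)$ when $c_0$ is small enough. $\square$

**Proof of Theorem 3.** Let $s=T/A$. Take $A$ disjoint copies of a set of goods, with independent qualities. The $k$-th allocation distributes the $k$-th copy. Qualities in each copy are generated from $P^+$ or $P^-$, so that the objective equals the indicator of a clean configuration.

*Max-min fairness.* Use $M=K$ and $\bar q=b/K$. Agent $j$ receives one good, of quality $1-\omega_j$, and her reward is its quality. Any set of reporters sees at most $\bar qM$ blocks. Changing the played copy from $P^-$ to $P^+$ gives divergence at most $1/(16s)$ in that epoch.

*Envy.* Use $M=\lfloor K/2\rfloor$ and $\bar q=(b/K)^2+2/\lambda$. There are $M$ left agents and $M$ right agents, and one idle agent if $K$ is odd.

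Left agent $i$ receives a good $o_i$. Right agent $j$ receives the bundle $\{o_{j1},\dots,o_{jM}\}$. In every copy, left agent $i$ values $o_i,o_{1i},\dots,o_{Mi}$ at their qualities and all other goods at zero. The remaining agents value every good at zero.

In each epoch, draw a configuration $(\omega_i,\omega_i')_{i\le M}$ and an independent uniform bijection $\tau$ from left agents to right agents. Set
$$X_{o_i}=1-\omega_i,\qquad X_{o_{ji}}=\omega_i'\,\mathbf 1\{j=\tau(i)\}.$$
Agent $i$ can envy only $\tau(i)$, and that envy is $\omega_i\omega_i'$. So the objective is the indicator of a clean configuration.

Reveal $\tau$ together with the reports. Given $\tau$, the reports are a function of a set of bits whose entire blocks are the $i\in B_t$ with $\tau(i)\in B_t$. The number of these blocks is hypergeometric, with mean at most
$$\frac{b^2}{4M}\le\Big(\frac{b^2}{K^2}+\frac1\lambda\Big)M .$$
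By Hoeffding's inequality for sampling without replacement [11], it exceeds $\bar qM$ with probability at most $e^{-2M/\lambda^2}\le T^{-2}$. Properties 2 and 3 bound the divergence in that epoch by $1/(16s)+T^{-2}\log3\le1/(8s)$.

*Regret.* In either problem, first let every copy use $P^-$. Some allocation $k$ is played at most $s\le T/2$ times in expectation. Now change copy $k$ to $P^+$.

The feedback changes only in epochs in which $k$ is played. By the chain rule, the divergence between the laws of the two histories is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

After the change, allocation $k$ is therefore played at most $3T/4$ times in expectation, and every other allocation loses $\Delta$. Hence $R_T\ge T\Delta/4$. Property 1 and (2.1) complete the proof. $\square$

## C Proofs for Section 4

Both lower bounds use the following market. Fix an integer $d$ with $1\le d<n/2$.

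*Agents.* Split the market into a *core*, with $n'=n-2d$ agents per side, and $d$ *gadgets*, each with two agents per side.

Partition the core into $n'$ *home* families. The other $M=(n')^\kappa-n'$ core families are the blocks of a configuration, with one bit for each member.

In each gadget, option $+$ is a fixed partition into two families. Option $-$ is obtained by swapping the two agents of side 1. Every family of one option meets every family of the other.

*Rewards.* All rewards not specified here are zero. Core agents get $1/2$ from their home family. In an *open* gadget, agents of side 1 get $1$ from their $+$ family and $1/2$ from their $-$ family. The other agents get the reverse.

Given probability measures $P^\pm$ on $\Omega^M$ and a hidden vector $\mathbf v\in\{\pm\}^d$, each epoch has one of the following states.

- *Calm*, with probability $2/3$. All gadgets are open.
- *State $(i,\epsilon)$*, with probability $1/(6d)$ for each $i\in[d]$ and $\epsilon\in\{\pm\}$. Agents of gadget $i$ get $1$ from their option-$\epsilon$ family only, and the other gadgets are open. A configuration is drawn from $P^{\epsilon v_i}$. A core agent's reward for a non-home core family is her bit in that block.

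For $\mathbf u\in\{\pm\}^d$, let $\phi_{\mathbf u}$ form all home families and use option $u_i$ in gadget $i$. Give this matching the label $\mathbf u$. Give every other matching an arbitrary fixed label.

**Lemma C.1.** *Let $\Delta=P^+(\mathrm{clean})-P^-(\mathrm{clean})\ge0$. A matching with label $\mathbf u$ has regret at least $\frac{\Delta}{6d}\,|\{i:u_i\ne v_i\}|$ per epoch. Moreover, any $b$ reporters see at most $(b/\kappa)^\kappa$ entire blocks.*

**Proof.** Consider $\phi_{\mathbf u}$. Any unformed family that meets an open gadget has a member who would strictly lose by joining it. In the calm state the same holds for unformed core families, so $\phi_{\mathbf u}$ is stable.

In state $(i,\epsilon)$ with $u_i\ne\epsilon$, the option-$\epsilon$ families of gadget $i$ block. If $u_i=\epsilon$, the blocking families are exactly the blocks equal to $\mathbf 1$. Therefore
$$V(\phi_{\mathbf u})=\frac23+\frac1{6d}\sum_{i=1}^dP^{u_iv_i}(\text{clean}).$$

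Every other matching is unstable in the calm state. If a home family is not formed, its members have reward zero and it blocks. If a gadget follows neither option, at most one of its four designated families is formed. Some designated family then consists of agents with reward zero, and it blocks.

Such a matching has value at most $1/3$, so it loses at least $1/3\ge\Delta/6$. Comparison with $\phi_{\mathbf v}$ proves the first claim. Only strict preferences were used, so ties may be broken arbitrarily.

If $b_1,\dots,b_\kappa$ reporters come from the respective sides, they contain $\prod_kb_k\le(b/\kappa)^\kappa$ families. $\square$

**Proof of Proposition 4.1.** The hypothesis forces $n\ge4$. Take $d=1$. Then
$$m\le(n-3)^\kappa<(n-2)^\kappa-(n-2)=M.$$
With $\sigma$ and $\rho_0$ as in Appendix B, set
$$\Lambda=(-\sigma)^{\otimes(m+1)}\otimes\rho_0^{\otimes(M-m-1)},\qquad P^\pm=\frac{|\Lambda|\pm\Lambda}{2^{\kappa(m+1)}}.$$
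The measure $\Lambda$ has total mass zero, and $\|\Lambda\|_1=2^{\kappa(m+1)}$, so $P^\pm$ are probability measures. Since $\sigma(\Omega\setminus\{\mathbf 1\})=-1$, we have $\Lambda(\text{clean})=1$ and $\Delta=2\cdot2^{-\kappa(m+1)}$.

Every set of reporters misses a bit in one of the first $m+1$ blocks. Summing over that bit annihilates $\Lambda$. The law of the history is thus independent of $v_1$.

For uniform $v_1$, the chosen label is wrong with probability $1/2$ in every epoch. Lemma C.1 gives $R_T^*\ge T\Delta/12$. $\square$

**Proof of Theorem 4.** There are $(n!)^{\kappa-1}\le K^K$ matchings. The upper bound follows from Theorem 2 and $\gamma_\kappa\le1/2$.

For the lower bound, take $d=\lfloor n/\lambda\rfloor$ and $s=T/d$. Under Assumption 1, we have $d\ge K/(2\kappa\lambda)$ and $1\le s\le T$. Also
$$M\ge n^\kappa\Big(1-\frac{2\kappa+1}\lambda\Big)\ge\frac{\lambda^5}3 .$$
By Lemma C.1, reporters see at most $(b/K)^\kappa n^\kappa\le\bar qM$ entire blocks, where
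$$\bar q=(b/K)^\kappa+(4\kappa+2)/\lambda .$$
Take $P^\pm$ from Lemma B.3. Draw $\mathbf v$ uniformly, and reveal each epoch's state to the planner.

Flipping $v_i$ changes the feedback only in the states $(i,+)$ and $(i,-)$, which have total probability $1/(3d)$. Property 2 holds for every choice of reporters. By the chain rule, the divergence between the laws of the two histories is at most
$$T\cdot\frac1{3d}\cdot\frac1{16s}=\frac1{48}.$$
Their total variation distance is therefore below $1/2$. As in Assouad's argument, the $i$-th coordinate of the label of $\phi_t$ differs from $v_i$ with probability at least $1/4$, for every $i$ and $t$. Lemma C.1, property 1 and (2.1) give
$$R_T^*\ge\frac{T\Delta}{24}\ge\frac{cT}{\lambda^3}\Big(\frac dT\Big)^{\gamma_\kappa}\ge\frac{c\,K^{\gamma_\kappa}T^{1-\gamma_\kappa}}{\lambda^{7/2}}.$$

Finally, one agent's bits contain no entire block. The marginal of $P^+-P^-$ on them is its total mass times a fixed product measure, and so is zero. Each agent's individual reward law is therefore the same for all $\mathbf v$, and knowing these laws does not help the planner. $\square$
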